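# Neural Quadratic Forms Away from the Origin: Global Normal Forms of Every Order from Permutation Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin, Xu, Poggio and Chuang showed that a smooth module of exchangeable neurons, each with zero gradient at zero, equals $f(0)+\mathrm{Tr}[WW^\top A]$ up to $O(\|W\|^3)$. This gives no information once the weights have norm of order one. We prove that the same hypotheses force a global normal form. The module is a function of $M=WW^\top$ up to an error of order $\sum_i|w_i|^3$, and it has a quadratic expansion about every point of parameter space. The constants depend neither on the width nor on the dimension of a neuron. We then remove the gradient condition and reach every order: any symmetric $C^{k+1}$ module is a function of the first $k$ moments of its neurons up to an error of order $\sum_i|w_i|^{k+1}$, uniformly in the width. These remainders are optimal. Consequently, the predictions of the full nonlinear model under stochastic gradient descent are approximately determined by the moments of its initialization.

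## 1. Introduction

The weights of a wide layer can be small and large at the same time. If each of $d$ neurons has norm $d^{-1/2}$, no single neuron matters much. Yet the weight matrix has norm one, and the layer can change the output of the network by an amount of order one. An expansion about the origin does not distinguish this situation from one in which a single neuron carries all the weight.

Statistical physics treats the two situations differently. A Landau polynomial describes a system whose order parameter is small. A free energy that depends on the order parameter alone can exist much more generally, provided each particle contributes little. We ask whether permutation symmetry gives neural networks a description of this second kind.

The description of the first kind is the neural quadratic form (NQF) of Ziyin, Xu, Poggio and Chuang [1, Theorem 1]. Let $f$ be a symmetric $C^3$ function of $W=(w_1,\dots,w_d)\in\mathbb R^{p\times d}$ whose gradient in $w_i$ vanishes whenever $w_i=0$. They prove

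$$f(W)=f(0)+\mathrm{Tr}[WW^\top A]+O(\|W\|^3).\tag{1}$$

Under exactly these hypotheses, we prove (Theorem 1) that any two configurations, with second moments $M=WW^\top$ and $M'=W'W'^\top$, satisfy

$$f(W')=f(W)+\mathrm{Tr}[(M'-M)A_W]+O\Big(\|M'-M\|_*^{3/2}+\sum_i|w_i|^3+\sum_i|w_i'|^3\Big).\tag{2}$$

The matrix $A_W$ is explicit, and the implied constant is seven times a bound on the third derivatives. Setting $W=0$ recovers Eq. (1). Setting $M=M'$ shows that the module is nearly a function of $M$. For the layer described above, the error is $O(d^{-1/2})$, whereas the remainder in Eq. (1) is of order one.

Our second result (Theorem 2) is the corresponding statement at every order $k$. It assumes only permutation symmetry and $k+1$ derivatives.

The closest earlier theory comes from probability. Götze [2] and Götze, Naumov and Ulyanov [3] showed that symmetry and the same gradient condition produce approximate rotation invariance and expansions in power sums. That idea, and the form of the remainder, are theirs. Their theorems concern scalar arguments, require a compatible family of functions of every width, and use derivatives of order higher than $k+1$. We treat vector neurons at one fixed width with $k+1$ derivatives. At second order our constants are dimension-free, and Theorem 2 dispenses with the gradient condition at every order.

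Section 2 states the normal forms and their optimality. Sections 3 and 4 apply them to architectures and to training. Section 5 compares them with earlier work, and Section 6 discusses what remains open. All proofs are in Appendix A.

## 2. Global Neural Quadratic Forms

**Notation.** We fix the input and omit it, so a module is a function $f:\mathbb R^{p\times d}\to\mathbb R$. The columns $w_i$ of $W$ are its neurons. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and

$$\|W\|_r=\Big(\sum_i|w_i|^r\Big)^{1/r},\qquad \|W\|=\|W\|_2 .$$

The operator and nuclear norms of a matrix are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For a unit vector $u\in\mathbb R^p$, let $\partial_{i,u}$ be the derivative in neuron $i$ along $u$. Define

$$L_n(R)=\sup\big|\partial_{i_1,u_1}\cdots\partial_{i_n,u_n}f(W)\big|,$$

where the supremum runs over $\|W\|\le R$, all indices and all unit vectors. This is finite for every $C^n$ function, and it involves no sum over neurons.

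**Definition 1 (Permutation symmetry).** The module $f$ is *symmetric* if it is unchanged by every permutation of the columns of $W$.

**Property 1 (Zero gradient at zero, ZGZ [1]).** We have $\nabla_{w_i}f(W)=0$ at every $W$ with $w_i=0$.

**Definition 2 (Running structure matrix).** Let $j$ be the first index at which $|w_j|$ is smallest. Then $A_W$ is $\frac12\nabla^2_{w_j}f$, evaluated at the configuration obtained from $W$ by setting $w_j=0$.

Thus $A_W$ measures the response of the module to one small neuron in the presence of the others. At $W=0$ it is the structure matrix $A$ of Eq. (1).

**Theorem 1 (Global NQF).** *Let $f$ be a symmetric $C^3$ module satisfying ZGZ, with $p$ and $d$ arbitrary. Let $\|W\|,\|W'\|\le R$, put $L=L_3(3R)$, and define $\theta\geq0$ by*

$$\theta^3=\|M'-M\|_*^{3/2}+\|W\|_3^3+\|W'\|_3^3 .$$

*Then*

$$\big|f(W')-f(W)-\mathrm{Tr}[(M'-M)A_W]\big|\le 7L\theta^3,\tag{3}$$

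$$\|A_{W'}-A_W\|_{\rm op}\le5L\theta,\tag{4}$$

$$|\nabla_{w_i}f(W)-2A_Ww_i|\le3L|w_i|^2\quad\text{for every }i.\tag{5}$$

*Moreover, there is a function $F$, independent of $R$, such that*

$$|f(W)-F(WW^\top)|\le 3L\sum_{i=1}^d|w_i|^3 .\tag{6}$$

*Remark.* At $W=0$ we have $\theta^3\le2\|W'\|^3$, so Eq. (3) contains Eq. (1), with the constant $14L$. Away from the origin, the remainder in Eq. (6) is at most $3L\|W\|^2\max_i|w_i|$. On a bounded set, the small parameter is therefore the size of the largest neuron.

**Higher orders.** Let $P_r(W)=\sum_iw_i^{\otimes r}$, so that $P_1=\sum_iw_i$ and $P_2=M$. Fix $k\ge1$ and a set $\mathcal K$ of degrees, chosen in one of three ways:

- $\mathcal K=\{1,\dots,k\}$, for any symmetric $f$;
- $\mathcal K=\{2,\dots,k\}$, if $k\ge2$ and $f$ satisfies ZGZ;
- $\mathcal K=\{2,4,\dots,2\lfloor k/2\rfloor\}$, if $k\ge2$ and $f$ is even in each neuron.

Write $P(W)=(P_r(W))_{r\in\mathcal K}$, an element of $\mathcal V=\bigoplus_{r\in\mathcal K}\mathrm{Sym}^r(\mathbb R^p)$. The *weight* of a polynomial on $\mathcal V$ is its degree when each coordinate of $\mathrm{Sym}^r$ is assigned degree $r$.

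**Theorem 2 (Normal form of every order).** *There is a constant $C=C(p,k)$, independent of $d$, with the following property. Let $f$ be a symmetric $C^{k+1}$ module. For every $W$ there is a polynomial $Q_W$ on $\mathcal V$, of weight at most $k$ and with $Q_W(0)=0$, such that for every $W'$,*

$$|f(W')-f(W)-Q_W(q)|\le CL\theta^{k+1}.\tag{7}$$

*Here $q=P(W')-P(W)$,*

$$\theta^{k+1}=\sum_{r\in\mathcal K}|q_r|^{(k+1)/r}+\|W\|_{k+1}^{k+1}+\|W'\|_{k+1}^{k+1},$$

*and $L=L_{k+1}(\|W\|+\|W'\|+C\theta)$. Moreover, for each $R$ there is a function $F_k$ such that, on $\|W\|\le R$,*

$$|f(W)-F_k(P(W))|\le C\,L_{k+1}(CR)\sum_{i=1}^d|w_i|^{k+1}.\tag{8}$$

For neurons of norm $O(d^{-1/2})$, the sum in Eq. (8) is $O(d^{-(k-1)/2})$. Each additional moment gains a factor $d^{-1/2}$. The higher-order Taylor expansions of [1, Appendix B.1] have remainder $O(\|W\|^{k+1})$, which in this regime does not decay with $d$ for any $k$.

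The next proposition shows that the remainders cannot be improved.

**Proposition 1 (Optimality).**

*(a) Let $d\ge k+1$ and $\rho>0$. There are a symmetric ZGZ module with $L_{k+1}\equiv(k+1)!$ and configurations $W,W'$, with all neurons of norm at most $\rho$, such that $P_r(W)=P_r(W')$ for all $r\le k$ and*

$$|f(W)-f(W')|\ge c_k\,d\rho^{k+1},\qquad c_k>0 .$$

*(b) For all $d$ and $\epsilon>0$ there is a symmetric ZGZ module, with $L_3$ bounded by an absolute constant, that has the following property. Every function $c+\mathrm{Tr}[MA]$ differs from it by at least $\epsilon^3/11$ at some $W$ with $\|M\|_*\le2\epsilon^2$ and $\|W\|_3^3\le3\epsilon^3/\sqrt d$.*

By (a), no function of the first $k$ moments improves on Eq. (6) or Eq. (8) by more than a constant factor. By (b), the term $\|M'-M\|_*^{3/2}$ in Eq. (2) can be neither dropped nor given a larger exponent. In particular, $F$ must in general be nonlinear.

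## 3. The Normal Form for Different Architectures

Many modules add up the contributions of their neurons and pass the sum through further nonlinear layers. Below, $\|D^rf\|$ is the multilinear operator norm associated with $\|\cdot\|$. Its supremum over a ball bounds $L_r$.

**Proposition 2.** *Let $f(W)=G(\sum_i\varphi(w_i))$, where $\varphi:\mathbb R^p\to\mathbb R^n$ and $G:\mathbb R^n\to\mathbb R$ are smooth, $\varphi(0)=0$ and $D\varphi(0)=0$. Then $f$ is symmetric and satisfies ZGZ. On each ball, every $\|D^rf\|$ is bounded independently of $d$. With $j$ as in Definition 2,*

$$A_W=\frac12\sum_{a=1}^n\partial_aG\Big(\sum_{i\ne j}\varphi(w_i)\Big)\nabla^2\varphi_a(0).$$

**A hidden layer of a deep network.** Take $w=(u,v)$ and $\varphi(w)=v\,\phi(u^\top z)$. Here $z$ is the input to the layer, $\phi(0)=0$, and $G$ is the rest of the network. Then

$$A_W=\frac{\phi'(0)}2\begin{bmatrix}0&zg^\top\\ gz^\top&0\end{bmatrix},\qquad g=\nabla G\Big(\sum_{i\neq j}\varphi(w_i)\Big).$$

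The block pattern found in [1] persists, and its entries now depend on the backpropagated signal $g$. The dimension $p$ is the sum of the widths of the two adjacent layers and often exceeds $d$. This is why it matters that the constants in Theorem 1 do not involve $p$.

**Normalization.** Append $\phi(u^\top z)^2$ to $\varphi$ and take $G(s,n)=G_0(s/\sqrt{\kappa+n})$ with $\kappa>0$, extended smoothly to $n<0$. This describes normalization across the neurons of the layer.

**Activations with $\phi(0)\ne0$.** Sigmoid and softplus layers violate ZGZ. Theorem 2 applies with $\mathcal K=\{1,\dots,k\}$. By the chain rule, $L_{k+1}(R)$ is bounded uniformly in $d$ if the derivatives of $G$ of orders $1$ to $k+1$ are bounded.

In these examples one could also reach a moment description by expanding $\varphi$. Theorems 1 and 2 need no such representation of $f$. The next section uses this, because none is known for a trained network viewed as a function of its initial weights.

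## 4. Learning Dynamics of the Full Model

Consider stochastic gradient descent (SGD),

$$W_{t+1}=W_t-\eta\nabla\mathcal L_t(W_t),$$

where $\mathcal L_t$ is the loss on the $t$-th minibatch. For an exact NQF, the predictions depend on $W_0$ only through $P_1(W_0)$ and $P_2(W_0)$ [1, Theorem 2].

For a general symmetric ZGZ loss, Eq. (5) shows that each neuron is updated by the same linear map $I-2\eta A_{W_t}$, up to $O(\eta|w_i|^2)$, where $A_{W_t}$ is computed from $\mathcal L_t$. The dependence on moments also survives, to every order.

**Theorem 3 (Moments determine training).** *Let $f,\mathcal L_0,\mathcal L_1,\dots$ be symmetric $C^{k+2}$ functions whose derivatives of orders $0$ to $k+2$ have operator norm at most $\Lambda$ on $\|W\|\le2R$. Let $W_t$ and $W'_t$ be two SGD runs with the same minibatches that stay in $\|W\|\le R$ for $t\le T$. If $P_r(W_0)=P_r(W_0')$ for $1\le r\le k$, then for $t\le T$,*

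$$|f(W_t)-f(W_t')|\le Ce^{C\eta t}\big(\|W_0\|_{k+1}^{k+1}+\|W_0'\|_{k+1}^{k+1}\big),$$

*where $C=C(p,k,\Lambda,R)$. If $k\ge2$ and all these functions satisfy ZGZ, the first moments need not agree. If in addition $k=2$, then $C$ does not depend on $p$.*

For the modules of Proposition 2, with a smooth loss on a finite dataset, $\Lambda$ is independent of $d$. With initial neurons of norm $O(d^{-1/2})$, the two runs then agree to $O(d^{-(k-1)/2}e^{C\eta t})$. For $k\ge2$, this tends to zero up to times $\eta t=c\log d$ for some $c>0$. The norm of $W_0$ need not be small.

## 5. Related Works

**Expansions of symmetric functions.** Götze [2] studied symmetric functions $h_n$ of $n$ real variables that satisfy ZGZ and the compatibility condition $h_{n+1}(\cdot,0)=h_n$. Götze, Naumov and Ulyanov [3, Theorem 2.1] approximate $h_n(W)$ by a function of $\|W\|$. Their error is of order $\max(1,\|W\|^3)\|W\|_3^3$, under bounds on mixed derivatives of order up to seven. Their Theorem 2.2 gives Edgeworth expansions on the unit sphere. It identifies the coefficients explicitly, which our Theorem 2 does not. Their proofs split each variable into arbitrarily many small ones, and this is impossible at a fixed width.

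Chatterjee's invariance principle for exchangeable variables [4, Theorem 1.2] yields a statement like Eq. (8) for $p=1$ and $k=2$ without ZGZ. It has an additional error term involving second derivatives.

**Representation and compression.** Exact representations of symmetric functions through power sums [5–8] use moments up to order $d$. Wang et al. [9] prove a moment-matching bound $O(d\rho^{k+1})$ for objects in a set of diameter $\rho$. They assume $f=h(\sum_ig(w_i))$ with $h$ and $g$ analytic and independent of $d$. To treat training, they assume the same of the trained output and note that this is not known to hold. Theorems 2 and 3 need neither assumption. On the other hand, their representation lets them give neurons real-valued multiplicities, so their compression results are not contained in ours.

**Techniques.** The proof of Theorem 1 is a randomized Lindeberg replacement. Averaging such replacements for permutation-invariant functions is an idea of Deng and Zhang [10]. The proof of Theorem 2 uses the fundamental theorem of multisymmetric polynomials and the Steinitz lemma [11]. Correcting moments by the inverse function theorem is familiar from the construction of designs [12], and setting aside a small structure to absorb errors is a standard combinatorial device. We arrange such corrections in a cascade of scales, which gives the remainder $\sum_i|w_i|^{k+1}$ without adding neurons.

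## 6. Discussion

The NQF of [1] makes two assertions: that a module depends on its weights through $M$, and that this dependence is linear. Our results separate them. The first holds throughout parameter space when the individual neurons are small. The second holds locally about each value of $M$, with a structure matrix that is itself determined by $M$ up to the error in Eq. (4). In this sense the discrete symmetry $S_d$ is enlarged to an approximate $O(d)$ symmetry, and Theorem 2 shows that the higher moments account for its violation order by order.

**Limitations.**

1. **Large neurons.** The remainders are not small if a few neurons carry most of the weight. Proposition 1(a) shows that this is unavoidable.
2. **Smoothness.** Rectified activations are not covered.
3. **Dimension.** The constant in Theorem 2 depends on $p$. We do not know whether it must.
4. **Time.** The bound in Theorem 3 grows exponentially in $\eta t$. It does not establish the plateaus or scaling laws of [1] for the full model.

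**Outlook.** The solvable dynamics of [1] are those of a linear $F$. It would be useful to find which nonlinear $F$, such as those produced by normalization, also give solvable flows on $M$.

## Appendix A. Theory

A configuration is *sorted* if the norms of its columns are nondecreasing. When sorting, we keep tied columns in their original order. Sorting changes none of $f(W)$, $P(W)$ and $A_W$.

### A.1 Proof of Theorem 1

Let $X_{-i}$ denote $X$ with column $i$ deleted. For a symmetric ZGZ function $g$, put

$$h_g(Y)=\tfrac12\nabla_u^2g(u,Y)\big|_{u=0}.$$

This is invariant under permutations of the columns of $Y$. If $L$ bounds the third derivatives of $g$, in the sense of $L_3$, along the relevant segments, then Taylor's theorem and ZGZ give

$$|g(u,Y)-g(0,Y)-u^\top h_g(Y)u|\le\tfrac L6|u|^3,\tag{9}$$

$$\|h_g(Y)-h_g(Y')\|_{\rm op}\le\tfrac L2\|Y-Y'\|_1.\tag{10}$$

**Lemma 1.** *Let $g$ be a symmetric $C^3$ function satisfying ZGZ. Let $Y,Y'$ be sorted, put $a_i=\max(|y_i|,|y_i'|)$, and let $L$ bound the third derivatives of $g$ on the ball of radius $(\sum_ia_i^2)^{1/2}$. Let $X^t$ have independent columns, the $i$-th being $y_i'$ with probability $t$ and $y_i$ otherwise. Then*

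$$\Big|\frac d{dt}\mathbb E\,g(X^t)-\mathrm{Tr}\big[(Y'Y'^\top-YY^\top)\,\mathbb E\,h_g(X^t_{-1})\big]\Big|\le\tfrac32L\big(\|Y\|_3^3+\|Y'\|_3^3\big).$$

*Proof.* The expectation is affine in the probability attached to each column. By symmetry of $g$,

$$\frac d{dt}\mathbb E\,g(X^t)=\sum_i\mathbb E\big[g(y_i',X^t_{-i})-g(y_i,X^t_{-i})\big].$$

By Eq. (9), the $i$-th term equals $\mathrm{Tr}[(y_i'y_i'^\top-y_iy_i^\top)\,\mathbb E\,h_g(X^t_{-i})]$ up to $\frac L6(|y_i|^3+|y_i'|^3)$.

Up to a permutation, $X^t_{-i}$ and $X^t_{-1}$ differ in at most one column, and there by at most $a_1+a_i\le2a_i$. By Eq. (10), replacing $h_g(X^t_{-i})$ with $h_g(X^t_{-1})$ costs at most

$$La_i(|y_i|^2+|y_i'|^2)\le\tfrac43L(|y_i|^3+|y_i'|^3),$$

where we used $ab^2\le\frac13a^3+\frac23b^3$. Summing over $i$ proves the lemma. ∎

We now prove the theorem. Sort $W$ and $W'$, and assume $\theta>0$, since otherwise $W=W'=0$. We have $\theta^3\le(2R^2)^{3/2}+2R^3$, so $\theta\le2R$. Every configuration used below has squared norm at most $2R^2+\theta^2\le9R^2$, so the bound $L=L_3(3R)$ applies.

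**Step 1: interpolation.** Let $X^t$ be formed from $W,W'$ as in Lemma 1, and put $\bar A(t)=\mathbb E\,h_f(X^t_{-1})$. Then $\bar A(0)=A_W$ and $\bar A(1)=A_{W'}$. Integrating Lemma 1 gives

$$\Big|f(W')-f(W)-\int_0^1\mathrm{Tr}[(M'-M)\bar A(t)]\,dt\Big|\le\tfrac32L\big(\|W\|_3^3+\|W'\|_3^3\big).\tag{11}$$

For each attainable $M$, choose $W_M$ minimizing $\|\cdot\|_3$ on the compact set $\{W:WW^\top=M\}$, and define $F(M)=f(W_M)$. If $WW^\top=M$, then $\|W_M\|=\|W\|$ and $\|W_M\|_3\le\|W\|_3$. Taking $W'=W_M$ in Eq. (11) proves Eq. (6).

**Step 2: variation of $\bar A$.** If $d=1$, then $\bar A$ is constant. Otherwise, fix $u$ with $|u|=\theta$ and put

$$\psi(t)=\mathbb E\big[f(u,X^t_{-1})-f(0,X^t_{-1})\big].$$

Apply Lemma 1 to $f(u,\cdot)$ and to $f(0,\cdot)$, with $Y=W_{-1}$ and $Y'=W'_{-1}$. Both functions are symmetric and satisfy ZGZ. By Eq. (10) for $f$, their matrices $h$ differ by at most $L\theta/2$ in operator norm. Also,

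$$\|Y'Y'^\top-YY^\top\|_*\le\|M'-M\|_*+|w_1|^2+|w_1'|^2\le3\theta^2 .$$

Subtracting the two estimates gives $|\psi'(t)|\le\frac32L\theta^3+3L\theta^3$. By Eq. (9), $|\psi(t)-u^\top\bar A(t)u|\le L\theta^3/6$. Therefore

$$\big|u^\top(\bar A(t)-\bar A(0))u\big|\le\big(\tfrac92+\tfrac13\big)L\theta^3 .$$

The matrices are symmetric and $u$ is any vector of norm $\theta$, so

$$\|\bar A(t)-A_W\|_{\rm op}\le5L\theta\qquad(0\le t\le1).$$

At $t=1$ this is Eq. (4). Inserting it into Eq. (11) and using $\|M'-M\|_*\le\theta^2$ proves Eq. (3).

**Step 3: gradients.** By ZGZ and Taylor's theorem, $|\nabla_{w_i}f(W)-2h_f(W_{-i})w_i|\le\frac L2|w_i|^2$. By Eq. (10),

$$\|h_f(W_{-i})-A_W\|_{\rm op}\le\tfrac L2|w_i-w_1|\le L|w_i|.$$

Together these give Eq. (5). ∎

### A.2 Proof of Theorem 2

We turn $W$ into $W'$ by moves that each change a bounded number of neurons and preserve $P$ exactly. Such a move changes $f$ only at order $k+1$. To make the moves possible, we temporarily replace the smallest neurons by *reservoirs* that absorb changes in the moments. We remove the reservoirs at the end by polynomial extrapolation.

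Throughout, $C$ depends only on $p$ and $k$ and may change from line to line. Let $D=\dim\mathcal V$ and $\pi(w)=(w^{\otimes r})_{r\in\mathcal K}$. For $\rho>0$, define a norm on $\mathcal V$ by

$$[v]_\rho=\max_{r\in\mathcal K}\rho^{-r}|v_r|.$$

For $\rho'\le\rho$ and $|w|\le\rho$, it satisfies

$$[v]_\rho\le[v]_{\rho'}\le(\rho/\rho')^k[v]_\rho,\qquad[\pi(w)]_\rho\le|w|/\rho.\tag{12}$$

**Lemma 2 (Local moves).** *Split the neurons into variable ones $Z$ and fixed ones $B$. There is a polynomial $T_B$ on $\mathcal V$, of weight at most $k$, such that whenever $\|(Z,B)\|\le R$,*

$$|f(Z,B)-T_B(P(Z))|\le L_{k+1}(R)\,\|Z\|_1^{k+1}.$$

*In particular, if $P(Z)=P(Z')$ and both configurations lie in this ball, then*

$$|f(Z,B)-f(Z',B)|\le L_{k+1}(R)\big(\|Z\|_1^{k+1}+\|Z'\|_1^{k+1}\big).\tag{13}$$

*Proof.* The Taylor polynomial of degree $k$ of $f(\cdot,B)$ at $0$ has the stated accuracy. It is symmetric, so it is a linear combination of a constant and the sums

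$$S(\alpha_1,\dots,\alpha_m)=\sum_{i_1,\dots,i_m\text{ distinct}}z_{i_1}^{\alpha_1}\cdots z_{i_m}^{\alpha_m},$$

where the $\alpha_l$ are nonzero multi-indices and $\sum_l|\alpha_l|\le k$.

Under ZGZ, the gradient $\nabla_{z_i}f$ and all its derivatives in the other neurons vanish at $z_i=0$. Hence no term has $|\alpha_l|=1$. If $f$ is even in each neuron, every $|\alpha_l|$ is even. In all three cases, $|\alpha_l|\in\mathcal K$.

The sum $S(\alpha)$ is an entry of $P_{|\alpha|}(Z)$. For $m\ge2$,

$$S(\alpha_1,\dots,\alpha_m)=S(\alpha_1,\dots,\alpha_{m-1})S(\alpha_m)-\sum_{l<m}S(\alpha_1,\dots,\alpha_l+\alpha_m,\dots,\alpha_{m-1}).$$

The set $\mathcal K$ is closed under sums that do not exceed $k$. By induction on $m$, each $S$ is therefore a polynomial in $P(Z)$ of weight at most $k$. ∎

**Lemma 3 (Reservoirs).** *Let $K=4D+6$. There is $N=N(p,k)$ such that for every $\rho>0$ there is $m^\rho\in\mathcal V$, with $[m^\rho]_\rho\le N$, that has the following property. Whenever $[v]_\rho\le K$, some configuration $Z_\rho(v)$ of $N$ neurons of norm at most $\rho$ satisfies*

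$$P(Z_\rho(v))=m^\rho+v.$$

*Proof.* By scaling, take $\rho=1$. If $\lambda$ is a nonzero linear functional on $\mathcal V$, then $\lambda\circ\pi$ is a nonzero polynomial without constant term. Its gradient cannot vanish on the whole open unit ball. Hence there are points $z_1,\dots,z_D$ in that ball and directions $u_1,\dots,u_D$ such that the vectors $\partial_{u_l}\pi(z_l)$ form a basis of $\mathcal V$.

Put $m_0=\sum_l\pi(z_l)$, and apply the inverse function theorem to $s\mapsto\sum_l\pi(z_l+s_lu_l)$. For some $\delta>0$, every $m_0+v$ with $[v]_1\le\delta$ is the moment vector of $D$ neurons in the unit ball. Let $\ell=\lceil K/\delta\rceil$. Given $[v]_1\le K$, take $\ell$ copies of a configuration with moments $m_0+v/\ell$. This proves the lemma with $N=\ell D$ and $m^1=\ell m_0$. ∎

**Lemma 4 (Steinitz lemma [11]).** *In a normed space of dimension $D$, finitely many vectors of norm at most $b$ with sum zero can be ordered so that every partial sum has norm at most $Db$.*

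We now prove the theorem. Sort $W$ and $W'$ and assume $\theta>0$. The numbers $a_i=\max(|w_i|,|w_i'|)$ are nondecreasing, and

$$\sum_ia_i^{k+1}\le\theta^{k+1},\qquad[q]_\theta\le1.$$

**Step 1: the polynomial $Q_W$.** Put $J=\lceil(\log_2d)/(k+1)\rceil$ and $n=N(J+2)$. Choose $d_0=d_0(p,k)$ so that, for all $d\ge d_0$,

$$n\le d/2,\qquad n(2/d)^{1/(k+1)}\le1 .$$

Let $E=\{1,\dots,n\}$ if $d\ge d_0$, and $E=\{1,\dots,d\}$ otherwise. Write $W=(W_E,B)$ and $W'=(W_E',B')$. Define

$$Q_W(v)=T_B(P(W_E)+v)-T_B(P(W_E)).$$

This polynomial has weight at most $k$, vanishes at $0$, and does not depend on $W'$.

If $d<d_0$, then $B$ is empty and $\|W\|_1,\|W'\|_1\le d_0\theta$. In this case Eq. (7) follows directly from Lemma 2.

From now on, let $d\ge d_0$. For $i\in E$, at least $d/2$ indices $l$ have $a_l\ge a_i$, so $a_i\le(2/d)^{1/(k+1)}\theta$. Thus

$$\|W_E\|_1\le\theta,\qquad\|W_E'\|_1\le\theta.\tag{14}$$

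Put

$$X=P(B')-P(B)=q+P(W_E)-P(W_E').$$

By Eqs. (12) and (14), $[X]_\theta\le3$.

**Step 2: scales.** Let $\rho_j=2^{-j}\theta$ for $0\le j\le J$. Partition the indices outside $E$ into

$$I_j=\{i\notin E:\rho_{j+1}<a_i\le\rho_j\}\quad(j<J),\qquad I_J=\{i\notin E:a_i\le\rho_J\}.$$

Since $d\rho_J^{k+1}\le\theta^{k+1}$,

$$\sum_{j=0}^J|I_j|\rho_j^{k+1}\le(2^{k+1}+1)\theta^{k+1}.\tag{15}$$

Define

$$\xi_i=\pi(w_i')-\pi(w_i),\qquad X_j=\sum_{i\in I_j}\xi_i,\qquad U_j=\sum_{l\ge j}X_l.$$

Then $U_0=X$, $U_{J+1}=0$, and $[\xi_i]_{\rho_j}\le2$ for $i\in I_j$. We also have $U_j=X-\sum_{l<j}X_l$. For $1\le j\le J$, Eq. (12) therefore gives

$$[U_j]_{\rho_j}\le n_j:=3\cdot2^{kj}+2\sum_{l<j}2^{k(j-l)}|I_l|.\tag{16}$$

Since $2^{k(j-l)}\rho_j^{k+1}=2^{-(j-l)}\rho_l^{k+1}$, summing geometric series yields

$$\sum_{j=1}^Jn_j\rho_j^{k+1}\le3\theta^{k+1}+2\sum_l|I_l|\rho_l^{k+1}\le C\theta^{k+1}.\tag{17}$$

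For nonempty $I_j$, apply Lemma 4 to the vectors $\xi_i-X_j/|I_j|$, $i\in I_j$, in the norm $[\cdot]_{\rho_j}$. We obtain an ordering of $I_j$ in which the sum $Y_j(b)$ of the first $b$ vectors $\xi_i$ satisfies

$$\big[Y_j(b)-bX_j/|I_j|\big]_{\rho_j}\le4D.$$

Consequently,

$$[Y_j(b)-tX_j]_{\rho_j}\le4D+2\qquad\text{whenever }\big|b-t|I_j|\big|\le1.\tag{18}$$

For empty $I_j$, we set $Y_j(0)=0$, and Eq. (18) is trivial.

**Step 3: configurations with equal moments.** A *state* consists of integer counters

$$0\le b_j\le|I_j|\quad(0\le j\le J),\qquad0\le c_j\le n_j\quad(1\le j\le J).$$

It is *admissible* if some $t\in[0,1]$ satisfies $\big|b_j-t|I_j|\big|\le1$ and $|c_j-tn_j|\le1$ for all $j$. Put $s_j=c_j/n_j$ for $1\le j\le J$ and $s_0=s_{J+1}=0$. Define the load of reservoir $j$ by

$$v_j=s_jU_j-s_{j+1}U_{j+1}-Y_j(b_j),\qquad0\le j\le J.$$

Because $U_j-U_{j+1}=X_j$, we can write

$$v_j=(s_j-t)U_j-(s_{j+1}-t)U_{j+1}-\big(Y_j(b_j)-tX_j\big).$$

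For an admissible state, we bound the three terms in the norm $[\cdot]_{\rho_j}$.

- The first is at most $3$ if $j=0$, and at most $1$ otherwise by Eq. (16).
- The second is at most $1$ by Eqs. (12) and (16), and it vanishes if $j=J$.
- The third is at most $4D+2$ by Eq. (18).

Hence $[v_j]_{\rho_j}\le K$, and $Z_{\rho_j}(v_j)$ is defined.

Fix an arbitrary *probe* $Z$, consisting of $N$ neurons of norm at most $\theta$. To each admissible state we assign a configuration of $d$ neurons as follows. The $N(J+2)$ positions in $E$ hold $Z$ and the reservoirs $Z_{\rho_0}(v_0),\dots,Z_{\rho_J}(v_J)$. In each $I_j$, the first $b_j$ positions hold $w_i'$ and the others hold $w_i$.

The sum $\sum_j(v_j+Y_j(b_j))$ telescopes to zero. All these configurations therefore have the same value of $P$. Their squared norms are at most $\|W\|^2+\|W'\|^2+3N\theta^2$, so the bound $L$ applies to all of them.

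**Step 4: the cost of the moves.** Start with all counters at zero, and let $t$ increase from $0$ to $1$. Increase $b_j$ by one whenever $t|I_j|$ reaches a positive integer, and $c_j$ whenever $tn_j$ does. Carry out simultaneous increments one at a time. Every state visited is admissible, and every counter ends at its maximum.

Increasing $b_j$ changes one neuron of $I_j$ and reservoir $j$. Increasing $c_j$ changes reservoirs $j-1$ and $j$. In both cases at most $2N$ neurons change, and their old and new norms are at most $2\rho_j$. By Eq. (13), the value of $f$ changes by at most $2L(4N\rho_j)^{k+1}$.

Let $\Gamma$ and $\Gamma'$ be the collections of all reservoirs in the first and last states. They do not depend on $Z$. Summing over the moves with Eqs. (15) and (17), we obtain

$$|f(Z,\Gamma,B)-f(Z,\Gamma',B')|\le CL\theta^{k+1}\qquad\text{for every probe }Z.\tag{19}$$

Conservation of $P$ gives $P(\Gamma')=P(\Gamma)-X$. Also, $\|\Gamma\|_1,\|\Gamma'\|_1\le N\sum_j\rho_j\le2N\theta$.

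**Step 5: removing the reservoirs.** Define

$$H(y)=T_B(y)-T_{B'}(y-X),$$

a polynomial of degree at most $k$ on $\mathcal V$. In both terms of Eq. (19), the neurons in $E$ have $\|\cdot\|_1$-norm at most $3N\theta$. Applying Lemma 2 to both terms gives

$$\big|H(P(Z)+P(\Gamma))\big|\le CL\theta^{k+1}\qquad\text{for every probe }Z.$$

By Lemma 3, the points $P(Z)+P(\Gamma)$ cover the unit ball of $[\cdot]_\theta$ centered at $y_0=m^\theta+P(\Gamma)$, and $[y_0]_\theta\le3N$. The point

$$y^*=P(W_E)+q=P(W_E')+X$$

has $[y^*]_\theta\le2$. It therefore lies in the concentric ball of radius $3N+2$.

On polynomials of degree at most $k$, the supremum norms over these two balls are equivalent. The substitution $y_r=(y_0)_r+\theta^rv_r$ shows that the constant depends only on $p$ and $k$. Hence

$$\big|T_B(P(W_E)+q)-T_{B'}(P(W_E'))\big|=|H(y^*)|\le CL\theta^{k+1}.$$

By Lemma 2 and Eq. (14),

$$|f(W')-T_{B'}(P(W_E'))|\le L\theta^{k+1},\qquad|f(W)-T_B(P(W_E))|\le L\theta^{k+1}.$$

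These three bounds prove Eq. (7).

**Step 6: the function $F_k$.** For each attainable moment vector $y$, choose $W_y$ minimizing $\|\cdot\|_{k+1}$ on the compact set $\{W:\|W\|\le R,\ P(W)=y\}$. Put $F_k(y)=f(W_y)$, and apply Eq. (7) with $W'=W_{P(W)}$. Then $q=0$, $\theta^{k+1}\le2\|W\|_{k+1}^{k+1}$ and $\theta\le2R$. After enlarging $C$, this gives Eq. (8). ∎

### A.3 Proof of Proposition 1

Fix a unit vector $u\in\mathbb R^p$.

(a) Take $f(W)=\sum_i(u^\top w_i)^{k+1}$. Let $\mathsf T$ be the Chebyshev polynomial of degree $k+1$. Each of $\mathsf T-\frac12$ and $\mathsf T+\frac12$ has $k+1$ roots in $[-1,1]$, which we call $x_l$ and $x_l'$. The two polynomials differ only in their constant terms. By Newton's identities, the power sums of their roots agree up to order $k$ and differ at order $k+1$.

Let $W$ consist of $\lfloor d/(k+1)\rfloor$ copies of $(\rho x_lu)_l$, padded with zeros, and define $W'$ from the $x_l'$ in the same way. The claim follows because $\lfloor d/(k+1)\rfloor\ge d/(2k+2)$.

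(b) Take $f(W)=\epsilon^3\exp(-\|W\|^2/\epsilon^2)$. It is symmetric and satisfies ZGZ. Its third derivatives along unit vectors are at most $\sup_{r\ge0}(8r^3+12r)e^{-r^2}$.

For $s=0,1,2$, let every neuron of $W^{(s)}$ equal $\epsilon\sqrt{s/d}\,u$. Then $M=s\epsilon^2uu^\top$ and $\|W^{(s)}\|_3^3\le3\epsilon^3/\sqrt d$. The second difference in $s$ of $c+\mathrm{Tr}[MA]$ is zero, while that of $f$ is $(1-e^{-1})^2\epsilon^3$. At one of the three points, the error is at least a quarter of this number, which exceeds $\epsilon^3/11$. ∎

### A.4 Proof of Proposition 2

Put $S(W)=\sum_i\varphi(w_i)$. Then $\nabla_{w_i}f=D\varphi(w_i)^\top\nabla G(S(W))$, which vanishes at $w_i=0$. Differentiate once more in $w_j$ at $w_j=0$. The term containing $\nabla^2G$ carries the factor $D\varphi(0)=0$, and the remaining term gives the formula for $A_W$.

For $|w|\le R$, we have $|\varphi(w)|\le c|w|^2$, $\|D\varphi(w)\|\le c|w|$ and $\|D^r\varphi(w)\|\le c_r$. On $\|W\|\le R$, the Cauchy–Schwarz inequality gives $|S|\le cR^2$ and $\|DS\|\le cR$. For $r\ge2$ it gives

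$$|D^rS[V_1,\dots,V_r]|\le c_r\sum_i\prod_{l}|(V_l)_i|\le c_r\prod_l\|V_l\|.$$

None of these bounds involves $d$, and the chain rule transfers them to $G\circ S$. ∎

### A.5 Proof of Theorem 3

**Cutoff.** Multiply $f$ and each $\mathcal L_t$ by $\chi(\|W\|^2/R^2)$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. This preserves symmetry and ZGZ. It changes neither the two runs nor their outputs for $t\le T$. All derivatives of order at most $k+2$ are now bounded everywhere by some $\Lambda'=\Lambda'(k,\Lambda,R)$.

**Symmetry and ZGZ.** Let $\Phi_t=\mathrm{id}-\eta\nabla\mathcal L_t$ and $\Psi_t=\Phi_{t-1}\circ\dots\circ\Phi_0$. These maps commute with permutations, so $f\circ\Psi_t$ is a symmetric $C^{k+1}$ function.

Suppose that $g$ and $\mathcal L_t$ satisfy ZGZ, and let $w_i=0$. Then the $i$-th column of $\Phi_t(W)$ is zero. The mixed Hessian blocks $\nabla_{w_j}\nabla_{w_i}\mathcal L_t$ vanish for $j\ne i$, so the other columns of $\Phi_t$ have zero derivative in $w_i$. By the chain rule, $\nabla_{w_i}(g\circ\Phi_t)=0$. By induction, $f\circ\Psi_t$ satisfies ZGZ whenever $f$ and all the losses do.

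**Derivative bounds.** Define

$$\beta_t=\max\Big(1,\ \max_{1\le r\le k+1}\ \sup_W\|D^r\Psi_t(W)\|^{1/r}\Big),$$

so that $\beta_0=1$. Let $b$ be the number of partitions of a set with $k+1$ elements. For $1\le r\le k+1$, the Faà di Bruno formula gives

$$\|D^r(\nabla\mathcal L_t\circ\Psi_t)\|\le b\Lambda'\beta_t^r.$$

Since $\Psi_{t+1}=\Psi_t-\eta\nabla\mathcal L_t\circ\Psi_t$, we obtain $\beta_{t+1}\le(1+\eta b\Lambda')\beta_t$. A second application of the formula gives

$$\sup_W\|D^{k+1}(f\circ\Psi_t)(W)\|\le b\Lambda'e^{(k+1)b\Lambda'\eta t}.$$

**Conclusion.** Apply Eq. (7) to $f\circ\Psi_t$ at $W_0$ and $W_0'$, where $q=0$. Under ZGZ with $k\ge2$, take $\mathcal K=\{2,\dots,k\}$, so that the first moments play no role. Under ZGZ with $k=2$, use Eq. (3) instead, whose constant does not depend on $p$. ∎
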